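# Ensemble Langevin Sampling With Noisy Likelihoods and More Parameters Than Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rapid fluctuations in a forward model slow down Langevin-based ensemble samplers, and the effect is measured by a homogenized diffusion tensor. We compute this slow-down when the fluctuations form a Gaussian random field with squared-exponential covariance. If there are $K$ data and the ensemble covariance has effective rank $d_{\rm eff}$, the fraction of diffusivity lost is $\Lambda/d_{\rm eff}$, up to a quadratic error. The number $\Lambda$ is explicit, and is at most $K$ plus the squared normalized residual. The constant in the error is universal, so the formula remains valid when the energy barriers become arbitrarily high. The sampler therefore keeps almost all of its speed when parameters greatly outnumber data. When there are at least as many data as parameters, we prove instead that the diffusivity is exponentially small in the barrier height. The main tool is a nearly optimal divergence-free flow on the level sets of a vector-valued Gaussian field, whose codimension may be proportional to the dimension.

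## 1. Introduction

This work concerns gradient-based ensemble sampling when the forward model is polluted by rapid fluctuations. Dunbar, Duncan, Stuart and Wolfram [7] showed, by formal homogenization and by experiment, that the ensemble Langevin sampler (ELS) is then slowed down and can become stuck. We ask how large the slow-down is, and whether it must become severe as the fluctuations in the potential grow. The answer depends on a ratio which does not appear in their analysis: the number of data per parameter. Subsection 1.1 describes the setting, Subsection 1.2 reviews earlier work, and Subsection 1.3 lists our contributions.

### 1.1. The Setting

We infer $x\in\mathbb R^d$ from data $y\in\mathbb R^K$, with prior $\mathcal N(m_0,\Sigma)$ and observational covariance $\Gamma\succ0$. The available forward model and its potential are

$$G_\epsilon(x)=G_0(x)+G_1(x/\epsilon),\qquad V_\epsilon(x)=\tfrac12|y-G_\epsilon(x)|_\Gamma^2+\tfrac12|x-m_0|_\Sigma^2,$$

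where $|v|_\Gamma=|\Gamma^{-1/2}v|$. The mean field ELS is

$$dx_t=-\mathcal C\nabla V_\epsilon(x_t)\,dt+\sqrt{2\mathcal C}\,dW_t,$$

with $\mathcal C$ the covariance of the law of $x_t$. For periodic $G_1$, the formal limit $\epsilon\to0$ derived in [7, Section 4] is

$$\partial_t\rho=\nabla\cdot\big(\mathcal D(\nabla\rho+\rho\nabla\overline V)\big).\tag{1.1}$$

Here $e^{-\overline V}$ is the average of $e^{-V_\epsilon}$ over the fast variable. The tensor $\mathcal D\preceq\mathcal C$ depends on $x$ and $\mathcal C$ through a cell problem. We study it for random fluctuations.

**Assumption 1.1.** $G_1=\Delta^{1/2}F$, where $\Delta\succ0$ and the components of $F:\mathbb R^d\to\mathbb R^K$ are independent centred Gaussian fields with covariance $e^{-|z-z'|^2/2}$.

Fix $x$ and $\mathcal C\succ0$, and let $r=y-G_0(x)$. Define

$$w(g)\propto\exp\big(-\tfrac12|r-\Delta^{1/2}g|_\Gamma^2\big),\qquad \mathbb E\,w(F(0))=1,\qquad d\mathbb P_w=w(F(0))\,d\mathbb P .$$

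A functional $\phi(F)$ defines a stationary field $\phi(z)=\phi(\tau_zF)$, where $\tau_zF=F(z+\cdot)$. Fields written without an argument are evaluated at the origin. Let $\mathcal S$ be the class of stationary $C^1$ fields for which $\phi$ and $\nabla\phi$ are bounded by a deterministic constant. In variational form, the cell problem reads

$$\zeta^\top\mathcal D\zeta=\inf_{\phi\in\mathcal S}\mathbb E_w\big[(\zeta+\nabla\phi)^\top\mathcal C(\zeta+\nabla\phi)\big].\tag{1.2}$$

Truncation and mollification show that $\mathcal S$ is dense in the space $H^1(\mathbb P)$ of stationary fields with $\phi,\nabla\phi\in L^2(\mathbb P)$. Since $w$ is bounded, any element of $H^1(\mathbb P)$ may be used in (1.2).

The *slow-down* is the smallest $\kappa\in[0,1]$ such that

$$\mathcal D\succeq(1-\kappa)\,\mathcal C .$$

Our theorems concern the tensor (1.2). It is the long-time diffusivity of the fast motion when $x$ and $\mathcal C$ are frozen [5, 14]. Equation (1.1) is formal, as in [7], and is not used in the proofs.

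### 1.2. Literature Review

Covariance-preconditioned interacting Langevin dynamics were developed in [10, 11]; see [20] for recent results on geometric ergodicity. Langevin dynamics and sampling in rough landscapes are studied in [8, 18, 23]. For the ELS, [7] obtains the inequality $\mathcal D\preceq\mathcal C$ but no estimate of the gap. All the experiments there have $d=2$.

The classical lower bound for (1.2) is the harmonic mean bound $\mathcal D\succeq\mathcal C/\mathbb E[1/w]$, see [12]. Convergent expansions of effective conductivities are available at small contrast [9]. At high contrast the effective coefficient is governed by percolation of sublevel sets of the potential [15].

In the physics literature, perturbative and renormalization arguments give the approximation $e^{-\sigma^2/d}$ for the relative diffusivity in a Gaussian potential of variance $\sigma^2$ [4]. Effective medium theory has been used to study the dependence on dimension [19], and squared Gaussian potentials are considered in [21]. We know of no earlier estimate for a least-squares potential which identifies the first correction in $1/d$ uniformly in the contrast.

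At infinite contrast the motion is confined to a level set of $F$. For $K=1$, $d\ge3$ and levels near zero, Duminil-Copin, Rivera, Rodriguez and Vanneuville [6] proved that this set has an unbounded component. Connectivity alone does not determine a diffusivity. For proportionally many random equations on a sphere, Kent-Dobias [13] computed the average Euler characteristic of the solution set. An analogue of our parameter $\alpha$ below appears in his equation (12).

Our proofs combine several standard tools: duality between gradients and divergence-free fluxes [12], normal coordinates as in Weyl's tube formula [22], the Kac–Rice formula [1], and Peierls' argument.

### 1.3. Our Contributions

- We determine $\kappa$ to first order in the number of data per effective parameter. The error bound is uniform in $\Gamma$, $\Delta$ and $\mathcal C$ (Theorem 3.1).
- We deduce that $\mathcal D$ stays comparable to $\mathcal C$ at every barrier height, for a number of data proportional to the effective dimension and residuals of typical size.
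- We prove that $\mathcal D$ is exponentially small when $K\ge d$ and the barriers are high (Theorem 4.1). The proportional scaling therefore cannot be improved.
- We construct a nearly optimal divergence-free flux on Gaussian level sets of high codimension (Proposition B.1).

Section 2 gives an example. Sections 3 and 4 treat the two regimes, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Motivating Example

In the climate problem of [7, Section 2], finite time-averaging produces approximately Gaussian model noise. The inverse problem posed there has as its noise covariance the sum of the observational and model covariances. Under Assumption 1.1, a Gaussian integration gives

$$\overline V(x)=\tfrac12|y-G_0(x)|^2_{\Gamma+\Delta}+\tfrac12|x-m_0|_\Sigma^2+\text{const}.$$

The equilibrium of (1.1) is thus a posterior of exactly that form. What remains in question is the speed.

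Take $\Gamma=\gamma^2\Delta$. The fluctuations of $V_\epsilon$ have size $\gamma^{-2}$, which suggests trapping as $\gamma\to0$. The harmonic mean bound gives no information, since $\mathbb E[1/w]=\infty$ for $\gamma\le1$.

Suppose that $G_0$ is linear, that $\Sigma=I$, and that $\mathcal C$ is the posterior covariance. Then $\mathcal C\preceq I$, and at least $d-K$ eigenvalues of $\mathcal C$ equal one. Draw $y$ from its marginal law and $x$ from the posterior, so that $r\sim\mathcal N(0,\Gamma+\Delta)$. For $K\le d/2$, Theorem 3.1 below shows that the average slow-down is

$$\frac{2K}{(1+2\gamma^2)\,d}+O\Big(\frac{K^2}{d^2}\Big),\qquad\text{uniformly in }\gamma>0 .$$

## 3. More Parameters Than Data

Subsection 3.1 states the main result. Subsection 3.2 deduces it from an approximate corrector and an exact flux.

### 3.1. The Slow-Down

Under $\mathbb P_w$, the value $F(0)$ has law $\mathcal N(m,S)$, where

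$$m=\Delta^{1/2}(\Gamma+\Delta)^{-1}r,\qquad S=I-\Delta^{1/2}(\Gamma+\Delta)^{-1}\Delta^{1/2},\qquad 0\prec S\prec I .$$

With $\|\cdot\|$ the operator norm, define

$$\Lambda=|m|^2+\operatorname{tr}\big[(I-S)^2(I+S)^{-1}\big],\qquad d_{\rm eff}=\frac{\operatorname{tr}\mathcal C}{\|\mathcal C\|},\qquad \alpha=\frac{K+|r|^2_{\Gamma+\Delta}}{d_{\rm eff}} .$$

Since $|(I-S)^{-1/2}m|=|r|_{\Gamma+\Delta}$, we have $0<\Lambda\le\alpha\, d_{\rm eff}$.

**Theorem 3.1.** *Let Assumption 1.1 hold. There is a universal constant $C_0$ such that, for all $d,K,r,\Gamma,\Delta$ and $\mathcal C$,*

$$\frac{\Lambda}{d_{\rm eff}+2+\Lambda}\ \le\ \kappa\ \le\ \frac{\Lambda}{d_{\rm eff}}+C_0\alpha^2 .$$

*In particular $|\kappa-\Lambda/d_{\rm eff}|\le\max(C_0,3)\,\alpha^2$.*

**Remark 3.2.**

- For $\Gamma=\gamma^2\Delta$,
$$\Lambda=\frac{K}{(1+\gamma^2)(1+2\gamma^2)}+\frac{|r|_\Delta^2}{(1+\gamma^2)^2}.$$
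As $\gamma\to0$ the barriers diverge, while $\Lambda$ increases only to $K+|r|^2_\Delta$.
- In this limit, and for $\mathcal C=I$, the term $K/d$ is the fraction of directions normal to the level set. When $r=0$, the winding of the level set costs nothing further at first order.
- If the covariance of the noise is $\exp(-\frac12(z-z')^\top\Xi(z-z'))$ with $\Xi\succ0$, a linear change of variables gives the same result. The effective rank is then that of $\Xi^{1/2}\mathcal C\Xi^{1/2}$.
- The result concerns continuous time. A discretization must still resolve the scale $\epsilon$.

### 3.2. An Approximate Corrector and an Exact Flux

Rotate $\mathbb R^K$ so that $S=\operatorname{diag}(s_k)$. Set

$$B=(I-S)(I+S)^{-1}=\operatorname{diag}(\beta_k),\qquad b(g)=m-B(g-m),\qquad \phi_*=b(F)\cdot\partial_1F .$$

Write $a_k=\nabla F_k$ and $H_k=\nabla^2F_k+F_kI$. At a point, $F$, the $a_k$ and the $H_k$ are independent. The $a_k$ are standard Gaussian vectors. The $H_k$ are GOE matrices, with variance $1$ off the diagonal and $2$ on it. Differentiating,

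$$\nabla\phi_*=\sum_k\big(b_k(F)H_k-\beta_ka_ka_k^\top\big)e_1-\big(b(F)\cdot F\big)e_1.\tag{3.1}$$

**Lemma 3.3.** *Suppose $\mathcal C$ is diagonal and $\mathcal C_{11}=\|\mathcal C\|=1$. There is $\vartheta\in[0,1]$ such that, for all $t\in\mathbb R$,*

$$\mathbb E_w\big[(e_1+t\nabla\phi_*)^\top\mathcal C(e_1+t\nabla\phi_*)\big]=1-2t\Lambda+t^2\Lambda(d_{\rm eff}+1+\vartheta+\Lambda).$$

*Proof.* Put $\omega(g)=b(g)\cdot g+\operatorname{tr}B$. Given $F(0)=g$, the derivative $\partial_j\phi_*$ has mean $-\delta_{1j}\omega(g)$ and variance $(1+\delta_{1j})(|b(g)|^2+\operatorname{tr}B^2)$. For $g\sim\mathcal N(m,S)$,

$$\mathbb E\,\omega=|m|^2+\operatorname{tr}B(I-S)=\Lambda,\qquad \mathbb E|b|^2+\operatorname{tr}B^2=|m|^2+\operatorname{tr}B^2(I+S)=\Lambda,$$

$$\operatorname{Var}\omega=|S^{1/2}(I-B)m|^2+2\operatorname{tr}B^2S^2\le\Lambda .$$

Expand the square and take $\vartheta=\operatorname{Var}\omega/\Lambda$. ∎

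The main work is to show that $e_1+\nabla\phi_*/d$ is close to an exactly divergence-free field. The following result is proved in Appendices A–C.

**Proposition 3.4.** *There are universal constants $\alpha_0,C>0$ with the following property. If $d=n$ and $\alpha_n:=(K+|r|^2_{\Gamma+\Delta})/n\le\alpha_0$, there is $\overline J\in L^2(\mathbb P_w;\mathbb R^n)$ such that*

$$\mathbb E_w[\overline J\cdot\nabla\phi]=0\quad\text{for all }\phi\in\mathcal S,\qquad \big\|\overline J-e_1-\nabla\phi_*/n\big\|_{L^2(\mathbb P_w)}\le C\alpha_n .$$

*Proof of Theorem 3.1.* Normalize $\|\mathcal C\|=1$. By isotropy we may take $\mathcal C$ as in Lemma 3.3. Minimizing over $t$ there gives the lower bound on $\kappa$. Since $\kappa\le1$, for the upper bound we may assume $\alpha\le\alpha_0/2$.

First let $\mathcal C=I$ and $d=n$, with $\alpha_n\le\alpha_0$. Put $u=e_1+\nabla\phi_*/n$. By density, $\overline J$ is also orthogonal to $\nabla\phi_*$. Hence, in $L^2(\mathbb P_w)$ and for every $\phi\in\mathcal S$,

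$$\|e_1+\nabla\phi\|^2\ge2\langle\overline J,e_1+\nabla\phi\rangle-\|\overline J\|^2=2\langle\overline J,u\rangle-\|\overline J\|^2=\|u\|^2-\|u-\overline J\|^2 .$$

Lemma 3.3 gives $\|u\|^2\ge1-\Lambda/n$. By isotropy,

$$\mathcal D\succeq(1-\Lambda/n-C^2\alpha_n^2)\,I.\tag{3.2}$$

Next let $\Pi$ be the orthogonal projection onto a subspace $V\subset\mathbb R^d$ of dimension $n\ge\lfloor d_{\rm eff}\rfloor$. Write

$$F(z)=e^{-|z-\Pi z|^2/2}F(\Pi z)+F^\perp(z).$$

The field $F^\perp$ is independent of $F|_V$, and its law is invariant under translations in $V$. Averaging $\phi\in\mathcal S$ over $F^\perp$ therefore gives an admissible field on $V$, whose gradient is the average of $\Pi\nabla\phi$. The restriction $F|_V$ satisfies Assumption 1.1 in dimension $n$, and $w$ depends only on $F(0)$.

We have $\alpha_n\le2\alpha$ and $\Lambda/n\le\Lambda/d_{\rm eff}+2\alpha^2$. Jensen's inequality and (3.2) give

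$$\mathbb E_w|\Pi(\zeta+\nabla\phi)|^2\ge(1-\Lambda/d_{\rm eff}-C_0\alpha^2)\,|\Pi\zeta|^2.\tag{3.3}$$

Finally, the eigenvalues of $\mathcal C$ form a point of the polytope $\{c\in[0,1]^d:\sum_ic_i\ge\lfloor d_{\rm eff}\rfloor\}$, whose vertices have entries $0$ or $1$. Thus $\mathcal C$ is a convex combination of projections to which (3.3) applies. Averaging (3.3) and taking the infimum over $\phi$ completes the proof. ∎

## 4. At Least As Many Data As Parameters

When $K\ge d$ the level sets of $F$ contain no curves, and the barriers have to be crossed. The following result is proved in Appendix D.

**Theorem 4.1.** *Let Assumption 1.1 hold with $K\ge d$. Fix $r$, $\Delta$ and $\Gamma_0\succ0$, and let $\Gamma=\gamma^2\Gamma_0$. There are $c,\gamma_0>0$ such that, for all $\gamma\le\gamma_0$ and all $\mathcal C$,*

$$\mathcal D\preceq e^{-c/\gamma^2}\|\mathcal C\|\,I .$$

**Remark 4.2.**

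- Take $\mathcal C=I$ and $r=0$. For a universal $c_0>0$, Theorem 3.1 gives $\mathcal D\succeq\frac12I$ for every $\gamma$ whenever $K\le c_0d$. Theorem 4.1 shows that this fails for $K\ge d$.
- The linear and Lorenz experiments of [7] have $(d,K)=(2,2)$ and $(2,9)$. Their noise models differ from ours, but the trapping observed there is consistent with Theorem 4.1.

## 5. Conclusions

High barriers in a noisy likelihood do not by themselves trap the ELS. With few data per effective parameter, the loss of diffusivity is small and explicit at every barrier height. With at least one datum per parameter, the loss is exponentially severe.

We have not determined what happens for $c_0d<K<d$. The proof uses the squared-exponential covariance, and other kernels may lead to a different $\Lambda$. A rigorous derivation of (1.1) for random fluctuations is also left open.

## Appendix A. Gaussian Preliminaries

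In Appendices A–C the dimension is $n$, a level $g\in\mathbb R^K$ is fixed, and $\alpha=(K+|g|^2)/n$ is small. Note that $1/n\le\alpha$. The constants $c,C$ are universal.

The probability space also carries an independent copy $F'$ of $F$. It is shifted together with $F$, and stationary fields may depend on both. We write $\mathbb P_g$ for the law conditional on $F(0)=g$.

The notation $Y=O(\beta)$ means that, for each $p<\infty$, we have $\|Y\|_{L^p(\mathbb P_g)}\le C_p\beta$ once $\alpha$ is below a constant depending only on $p$. These bounds multiply by Hölder's inequality, and only finitely many $p$ are used. For a tensor, $\|\cdot\|$ is the supremum of its evaluations at unit vectors, and $\|\cdot\|_{\rm F}$ is the Frobenius norm.

### A.1. Derivatives of the Field

Define $T^j_k(z)=\nabla_u^j\big[e^{|u|^2/2}F_k(z+u)\big]_{u=0}$. Thus $T^0_k=F_k$, $T^1_k=a_k$ and $T^2_k=H_k$. The field in brackets has covariance $e^{u\cdot u'}$. At a fixed point these tensors are therefore independent, and

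$$\operatorname{Var}\langle T^j_k,M\rangle\le j!\,\|M\|_{\rm F}^2,\qquad \partial_l(T^j_k)_{i_1\dots i_j}=(T^{j+1}_k)_{li_1\dots i_j}-\sum_{q=1}^j\delta_{li_q}(T^{j-1}_k)_{i_1\dots\widehat{i_q}\dots i_j}.\tag{A.1}$$

Let $A=\nabla F$ be the $K\times n$ matrix with rows $a_k^\top$, and put

$$A^+=A^\top(AA^\top)^{-1},\quad Q=A^+A,\quad P=I-Q,\quad R=AA^\top/n-I,\quad H_\lambda=\sum_k\lambda_kH_k .$$

We use the following standard facts.

- A centred Gaussian tensor of order at most three and dimensions at most $n$, whose evaluations at unit vectors have variance at most $\sigma^2$, has norm $O(\sigma\sqrt n)$. This follows from a net argument. In particular $\|\nabla^2F\|=O(\sqrt n)$.
- The singular values of $A$ satisfy $\max_k|\sigma_k(A)-\sqrt n|=O(\sqrt K)$ [3], and $\|A^+\|=O(n^{-1/2})$ [2]. Hence $\|R\|=O(\sqrt{K/n})$.
- For $\Theta$ a function of a standard Gaussian vector, $\|\Theta-\mathbb E\Theta\|_p\le C_p\|\nabla\Theta\|_p$ [17]. If $\Theta$ is $\sigma$-Lipschitz, then $\mathbb P(\Theta-\mathbb E\Theta\ge t)\le e^{-t^2/2\sigma^2}$ [16].
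- If a random matrix $M$ has a law invariant under orthogonal conjugation, then $\|Me_1\|_p\le C_pn^{-1/2}\big\|\|M\|_{\rm F}\big\|_p$. If a random vector $v$ is isotropic, then $\|v_1\|_p\le C_pn^{-1/2}\|v\|_p$.

Since $\|Q\|_{\rm F}=\sqrt K$ and $\|Q-A^\top A/n\|_{\rm F}=\|R\|_{\rm F}$, the last fact gives

$$Qe_1=O(\sqrt{K/n}),\qquad Pe_1=e_1-A^\top Ae_1/n+O(\alpha).\tag{A.2}$$

The next lemma replaces independence in Peierls' argument. Let $\|h\|_{C^2(D)}$ be the maximum of $|h|$, $\|\nabla h\|$ and $\|\nabla^2h\|$ over $D$, and let $\mathbb B(z,\varrho)$ be the closed ball.

**Lemma A.1.** *Let $\mathcal I$ be a finite subset of $\delta\mathbb Z^j\subset\mathbb R^n$. Suppose the functionals $N_z$ satisfy $|N_z(F+h)-N_z(F)|\le3\|h\|_{C^2(\mathbb B(z,\varrho))}$. Then*

$$\mathbb P\Big(\sum_{z\in\mathcal I}(N_z-\mathbb EN_z)\ge t|\mathcal I|\Big)\le e^{-c't^2|\mathcal I|},$$

*where $c'>0$ depends only on $\delta$, $j$ and $\varrho$.*

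*Proof.* Let $h$ belong to the Cameron–Martin space $\mathcal H$. Then $\|h\|_{C^2(\mathbb B(z,\varrho))}=\langle h,k_z\rangle_{\mathcal H}$, where $k_z$ represents a derivative of order at most two, in unit directions, at some point of the ball. Differentiating the covariance gives $|\langle k_z,k_{z'}\rangle_{\mathcal H}|\le C_\varrho e^{-|z-z'|}$. Hence $\|\sum_zk_z\|_{\mathcal H}\le C'\sqrt{|\mathcal I|}$. The sum of the $N_z$ is thus $3C'\sqrt{|\mathcal I|}$-Lipschitz along $\mathcal H$, and Gaussian concentration applies. ∎

### A.2. Calculus on a Level Set

Almost surely, $A$ has full rank at every point of $\mathcal M=\{F=g\}$. Let $\nu$ be surface measure on $\mathcal M$ divided by $\sqrt{\det AA^\top}$, and let $\varphi$ be the standard Gaussian density on $\mathbb R^K$. The weighted Kac–Rice formula [1, Chapter 6] states that, for $f\ge0$,

$$\mathbb E\int_{\mathcal M}f(p,\tau_pF)\,\nu(dp)=\varphi(g)\int_{\mathbb R^n}\mathbb E_gf(p,F)\,dp.\tag{A.3}$$

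Dependence of $f$ on the shifted $F'$ is allowed, by independence.

Call $J\in L^2(\mathbb P_g;\mathbb R^n)$ *solenoidal* if $\mathbb E_g[J\cdot\nabla\phi]=0$ for all $\phi\in\mathcal S$.

**Lemma A.2.** *Let $X$ and $\widetilde X$ be stationary vector fields which are smooth and satisfy $AX=A\widetilde X=0$ wherever $A$ has full rank. Then*

$$W(X,\widetilde X)=(\operatorname{div}X)\widetilde X-(\operatorname{div}\widetilde X)X+\partial_X\widetilde X-\partial_{\widetilde X}X$$

*is solenoidal, provided that it belongs to $L^2(\mathbb P_g)$.*

*Proof.* The field $W$ is the divergence of an antisymmetric tensor, so $\operatorname{div}W=0$. It is tangent to the level sets, since the bracket of tangent fields is tangent. In coordinates that include $F$, the Euclidean divergence of a tangent field equals its divergence on $\mathcal M$ with respect to $\nu$. Thus $\int_{\mathcal M}\operatorname{div}(\eta\phi W)\,d\nu=0$ for $\eta\in C_c^\infty(\mathbb R^n)$. Take expectations using (A.3), with $\int\eta=1$, and note that $\int\nabla\eta=0$. ∎

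**Lemma A.3.** *We have $\|\nabla(Pe_1)\|=O(1)$ and $\operatorname{div}(Pe_1)=O(\sqrt{n\alpha})$.*

*Suppose that $Y$ is a smooth stationary vector field and that, given $A$, its value at the origin is centred Gaussian with covariance at most $\sigma^2I$, where $\sigma=O(\beta)$. Then*

$$Y=O(\beta\sqrt n),\qquad\|\nabla(PY)\|\le\|\nabla Y\|+O(\beta\sqrt n),\qquad \operatorname{div}(PY)=\operatorname{tr}(P\nabla Y)+O(\beta n\sqrt\alpha).$$

*Proof.* We have $\partial_vP=-A^+(\partial_vA)P-P(\partial_vA)^\top(A^+)^\top$, so $\|\nabla P\|=O(1)$. Contracting, and using $\nabla^2F_k=H_k-g_kI$ and $PA^+=0$,

$$\operatorname{div}P=(n-K)A^+g-\sum_k\big(\operatorname{tr}(PH_k)\,I+PH_k\big)A^+e_k .$$

Given $A$, the sum is Gaussian with mean square at most $Cn\|A^+\|_{\rm F}^2$, so it is $O(\sqrt K)$. Thus $\operatorname{div}P=O(n\sqrt\alpha)$, and isotropy gives the bound on $\operatorname{div}(Pe_1)$.

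Finally, $\operatorname{div}(PY)=\operatorname{tr}(P\nabla Y)+Y\cdot\operatorname{div}P$. Conditioning on $A$ gives $(n-K)\,Y\cdot A^+g=O(\beta\sqrt n\,|g|)$. The remaining part of $Y\cdot\operatorname{div}P$ is $O(\beta\sqrt n\sqrt K)$. Both are $O(\beta n\sqrt\alpha)$. ∎

## Appendix B. Transport Along a Level Set

**Proposition B.1.** *For sufficiently small $\alpha$, there is a solenoidal $J$ such that*

$$\big\|J-e_1-(H_g-A^\top A)e_1/n\big\|_{L^2(\mathbb P_g)}\le C\alpha .$$

We project a nearly uniform flow in $\mathbb R^n$ onto $\mathcal M$, after diverting it around the rare places where the projection is not controlled. A local correction then removes the leading fluctuation of the projected density.

### B.1. A Tube Around the Level Set

By Dudley's entropy bound, there is a universal $L\ge1$ such that

$$\mathbb E\sup_{\mathbb B(0,2)}\|\nabla^2F\|\le\tfrac12L\sqrt n .$$

Indeed, the underlying Gaussian process is indexed by a bounded subset of $\mathbb R^{3n+K}$, and its canonical metric is at most a universal multiple of the Euclidean one.

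Call a point $p$ *regular* if $\sup_{\mathbb B(p,1)}\|\nabla^2F\|<L\sqrt n$ and $\|R(p)\|<\frac12$. Let $E$ be the event that the origin is regular. For regular $p\in\mathcal M$ and $|\lambda|<\sqrt n/(4L)$, define

$$\Psi(p,\lambda)=p+A(p)^\top\lambda/n,\qquad R_\lambda=P\Big(\sum_k\lambda_k\nabla^2F_k\Big)P/n .$$

Then $|\Psi(p,\lambda)-p|<\frac12$ and $\|R_\lambda(p)\|\le\frac14$. All integrals in $\lambda$ below are over this ball.

The map $\Psi$ is injective. To see this, suppose $\Psi(p,\lambda)=\Psi(p',\lambda')$ and put $v=p'-p$, so that $|v|<1$. Since $F(p)=F(p')$, Taylor's formula bounds both $|A(p)v|$ and $|A(p')v|$ by $\frac12L\sqrt n|v|^2$. Hence

$$|v|^2=\big(\lambda\cdot A(p)v-\lambda'\cdot A(p')v\big)/n\le\tfrac14|v|^2 .$$

It follows that $p=p'$, and then that $\lambda=\lambda'$.

In the splitting into tangent and normal spaces, the differential of $\Psi$ is block triangular, with diagonal blocks $I+R_\lambda$ and $A^\top/n$. So $\Psi$ is a diffeomorphism onto a stationary open set $U$. Its inverse $z\mapsto(p(z),\lambda(z))$ satisfies

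$$\nabla p=(I+R_\lambda)^{-1}P,\qquad dz=\det(I+R)\det(I+R_\lambda)\,\nu(dp)\,d\lambda,\tag{B.1}$$

with the matrices evaluated at $p(z)$. Put

$$\rho_\lambda=\varphi(g)\,\mathbf 1_E\det(I+R)\det(I+R_\lambda).$$

For $f\ge0$ we then have

$$\mathbb E\big[\mathbf 1_{0\in U}\,f(\tau_{p(0)}F,\lambda(0))\big]=\int\mathbb E_g[\rho_\lambda f(F,\lambda)]\,d\lambda.\tag{B.2}$$

To verify this, take $\eta\ge0$ with $\int\eta=1$. By stationarity, the left side equals $\mathbb E\int_U\eta(z)f(\tau_{p(z)}F,\lambda(z))\,dz$. Change variables by (B.1), apply (A.3), and integrate $\eta(p+A^\top\lambda/n)$ over $p$.

### B.2. A Flow Inside the Tube

Let $\delta=1/(100L)$, and take $\alpha\le\delta^2$. Define

$$N_z=\Big(\sup_{\mathbb B(z,2)}\|\nabla^2F\|-\tfrac12L\sqrt n\Big)_++\max_k|\sigma_k(A(z))-\sqrt n|+|F(z)| .$$

Call $z$ *good* if $N_z\le\delta\sqrt n$, and *bad* otherwise. By concentration, $\mathbb EN_z\le C\sqrt K$. For small $\alpha$, Lemma A.1 therefore gives

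$$\mathbb P(\text{all sites of }\mathcal I\text{ are bad})\le e^{-cn|\mathcal I|}\qquad\text{for finite }\mathcal I\subset\delta\mathbb Z^2.\tag{B.3}$$

*If $z_0$ is good, then $\mathbb B(z_0,2\delta)\subset U$.* Indeed, on $\mathbb B(z_0,10\delta)$ the singular values of $A/\sqrt n$ lie in $[0.8,1.2]$, and every point is regular. For $|z-z_0|\le2\delta$ we have $|F(z)-g|\le5\delta\sqrt n$. The solution of

$$\dot z_t=-A(z_t)^+(F(z)-g),$$

started at $z$, has speed at most $6.25\delta$ and reaches $\mathcal M$ at time one. A nearest point $p\in\mathcal M$ to $z$ is thus regular, with $|z-p|\le6.25\delta$. The vector $z-p$ is normal to $\mathcal M$, so it equals $A(p)^\top\lambda/n$ with $|\lambda|<8\delta\sqrt n$. This proves the claim.

Under $\mathbb P_g$ the field has the law of $F+(g-F(0))e^{-|z|^2/2}$. If the origin is good for $F$, it is regular for this modified field. Consequently

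$$\mathbb P(0\notin U)\le e^{-cn},\qquad\mathbb P_g(E^c)\le e^{-cn}.\tag{B.4}$$

Now work in the plane $\mathbb R^2\times\{0\}$. Let $\mathcal B$ be the complement of $U$ in this plane, and let $\mathcal B^+$ be its open $\delta$-neighbourhood there. The lattice site nearest to any point of $\mathcal B^+$ is bad.

There are at most $8^k$ lattice paths of $k$ steps from a given site, allowing diagonal steps. By (B.3), all components of $\mathcal B^+$ are therefore bounded, and the diameter $D$ of the component containing the origin satisfies

$$\mathbb E\big[(1+D)^4\mathbf 1_{0\in\mathcal B^+}\big]\le Ce^{-cn}.$$

Let $\chi$ be the indicator of the $\delta/2$-neighbourhood of $\mathcal B$, convolved with a fixed bump of radius $\delta/4$. For $z\in\mathcal B^+$ set

$$\psi(z)=\chi(z)\big(z_2-\inf\{z_2':z'\text{ in the component of }z\}\big),$$

and set $\psi=0$ elsewhere. Define

$$\theta=(1-\partial_2\psi)\,e_1+(\partial_1\psi)\,e_2 .$$

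This field is smooth, stationary and divergence-free in the plane. It vanishes near $\mathcal B$, and

$$\mathbb E|\theta-e_1|^4\le Ce^{-cn}.\tag{B.5}$$

We extend it to $\mathbb R^n$ by $\theta(z)=\theta(\tau_zF)$.

Define the projected flux

$$J_1=\int\rho_\lambda(I+R_\lambda)^{-1}P\,\theta(A^\top\lambda/n)\,d\lambda .$$

For $\phi\in\mathcal S$, equations (B.1) and (B.2) give

$$\mathbb E_g[J_1\cdot\nabla\phi]=\mathbb E\big[\theta\cdot\nabla(\phi\circ p)\big]=\mathbb E\big[\operatorname{div}_{\mathbb R^2}\big((\phi\circ p)\,\theta\big)\big]=0.\tag{B.6}$$

The last equality holds because $(\phi\circ p)\theta$ is an integrable stationary $C^1$ field on the plane, with integrable divergence.

### B.3. Expansion of the Projected Flux

Put $q(\lambda)=\mathbb E_g\rho_\lambda$ and $\alpha_\lambda=\alpha+|\lambda|^2/n\le2$. We first show that, uniformly in $\lambda$,

$$\rho_\lambda=q(\lambda)\Big(1+\operatorname{tr}R+\frac{\operatorname{tr}H_\lambda}{n}+O(\alpha_\lambda)\Big).\tag{B.7}$$

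Choose a smooth compactly supported $\ell$ with $\ell(t)=\log(1+t)$ on $[-\frac12,\frac12]$. Then

$$\rho_\lambda=\varphi(g)\mathbf 1_Ee^\Theta,\qquad\Theta=\operatorname{tr}\ell(R)+\operatorname{tr}\ell(R_\lambda).$$

The first term of $\Theta$ is a function of $A$ with gradient $2\ell'(R)A/n$. The squared Frobenius norm of this gradient is $4\operatorname{tr}[\ell'(R)^2(I+R)]/n\le CK/n$.

For the second term, note that $R_\lambda=P(H_\lambda-(\lambda\cdot g)I)P/n$. Given $A$, the matrix $PH_\lambda P$ is $|\lambda|$ times a GOE matrix of size $n-K$. So the second term is independent of $A$, and is a $C|\lambda|/\sqrt n$-Lipschitz function of that GOE matrix. Hence $\Theta-\mathbb E_g\Theta$ is sub-Gaussian with scale $C\sqrt{\alpha_\lambda}$.

Now repeat the two gradient calculations with $\ell(t)-t$, whose derivative is bounded by $C|t|$. Since $\|R_\lambda\|=O(\sqrt{\alpha_\lambda})$, the gradients are bounded respectively by

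$$C\|R\|_{\rm F}\|A\|/n=O(\alpha)\qquad\text{and}\qquad C|\lambda|\,\|R_\lambda\|_{\rm F}/n=O(\alpha_\lambda).$$

The $L^p$ Poincaré inequality, together with $\operatorname{tr}(QH_\lambda)=O(|\lambda|\sqrt K)$, gives

$$\Theta-\mathbb E_g\Theta=\operatorname{tr}R+\operatorname{tr}H_\lambda/n+O(\alpha_\lambda).$$

The sub-Gaussian bound and (B.4) now yield

$$\mathbf 1_Ee^{\Theta-\mathbb E_g\Theta}=1+\operatorname{tr}R+\operatorname{tr}H_\lambda/n+O(\alpha_\lambda).$$

The expectation of the left side is $1+O(\alpha_\lambda)$. It is also at least $1-Ce^{-cn}$, by Jensen's inequality and (B.4). Dividing by it proves (B.7).

Next we find the moments of $q$. By (B.2), $q$ is the density of $\lambda(0)$ on $\{0\in U\}$ under $\mathbb P$. In this paragraph the $O$ bounds refer to $\mathbb P$ and are restricted to that event. With $p=p(0)$ and $\lambda=\lambda(0)$, Taylor's formula gives

$$\big|F(0)-g-(I+R(p))\lambda\big|\le\tfrac34L|\lambda|^2/\sqrt n\le\tfrac3{16}|\lambda| .$$

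Therefore $|\lambda|\le4|F(0)-g|=O(\sqrt{n\alpha})$. Moreover $\|R(p)\|\le\|R(0)\|+C|p|=O(\sqrt\alpha)$. It follows that $\lambda=F(0)-g+O(\sqrt n\,\alpha)$. Using (B.4), we obtain

$$\int q=1+O(\alpha),\qquad\int\lambda\,q=-g+O(\sqrt n\,\alpha),\qquad\int\alpha_\lambda\,q=O(\alpha).\tag{B.8}$$

By (A.2) and conditioning on $A$, both $QH_\lambda e_1$ and $PH_\lambda Qe_1$ are $O(|\lambda|\sqrt K)$. Thus, on $E$,

$$(I+R_\lambda)^{-1}Pe_1=Pe_1-H_\lambda e_1/n+O(\alpha_\lambda).$$

Multiply by (B.7) and integrate in $\lambda$. The first-order terms are affine in $\lambda$, and for any fixed $\mu$ both $H_\mu e_1/n$ and $\operatorname{tr}H_\mu/n$ are $O(|\mu|/\sqrt n)$. Hence (B.8) gives

$$J_0:=\int\rho_\lambda(I+R_\lambda)^{-1}Pe_1\,d\lambda=(1+f)Pe_1+H_ge_1/n+O(\alpha),\tag{B.9}$$

where

$$f=\|A\|_{\rm F}^2/n-K-\operatorname{tr}H_g/n=O(\sqrt\alpha).$$

Equation (B.7) also shows that $\bar\rho=\int\rho_\lambda\,d\lambda=O(1)$. By Hölder's inequality, (B.2) and (B.5),

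$$\mathbb E_g|J_1-J_0|^2\le C\,(\mathbb E_g\bar\rho^{\,3})^{1/2}\,(\mathbb E|\theta-e_1|^4)^{1/2}\le Ce^{-cn}.\tag{B.10}$$

In particular $J_1\in L^2(\mathbb P_g)$, and it is solenoidal by (B.6).

### B.4. Removing the Density Fluctuation

It remains to cancel the term $fPe_1$ in (B.9). Let $(v_k)_j=\sum_i(T^3_k)_{iij}$, and define

$$Y=n^{-2}\sum_k(H_ka_k-g_kv_k).$$

By (A.1), Lemma A.3 applies with $\beta=\sqrt\alpha/n$. In particular $Y=O(\sqrt{\alpha/n})$, which is $O(\alpha)$.

Using (A.1) again, at the origin we have

$$n^2\nabla Y=\sum_kH_k^2-A^\top A+\big(\operatorname{tr}H_g-\|A\|_{\rm F}^2\big)I+Z,\qquad Z=H_g+\sum_k\big(T^3_k[a_k]-g_kT^4_k[I]\big),$$

where square brackets denote contraction. Given $A$, the matrix $Z$ is centred Gaussian, and

$$\operatorname{Var}\big(\langle Z,M\rangle\mid A\big)\le C\big(\|A\|_{\rm F}^2+n|g|^2\big)\|M\|_{\rm F}^2 .$$

So both $\|Z\|$ and $\operatorname{tr}(PZ)$ are $O(n^{3/2}\sqrt\alpha)$, which is $O(n^2\alpha)$. The other terms of $n^2\nabla Y$ have norm $O(nK+\sqrt n|g|)$. Hence $\|\nabla Y\|=O(\alpha)$.

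Given $A$, the quadratic form $\sum_k\operatorname{tr}(PH_k^2)$ has mean $K(n-K)(n+1)$ and fluctuation $O(n\sqrt K)$. Since $PA^\top=0$, Lemma A.3 gives

$$\operatorname{div}(PY)=\frac{n-K}{n^2}\Big(K(n+1)-\|A\|_{\rm F}^2+\operatorname{tr}H_g\Big)+O(\alpha)=-f+O(\alpha).$$

The other three terms of $W(PY,Pe_1)$ are $O(\alpha)$ by Lemma A.3. For instance,

$$\operatorname{div}(Pe_1)\,PY=O\big(\sqrt{n\alpha}\,\sqrt{\alpha/n}\big)=O(\alpha).$$

Therefore $W(PY,Pe_1)=-fPe_1+O(\alpha)$. By Lemma A.2, the field $J=J_1+W(PY,Pe_1)$ is solenoidal. Combining (B.9), (B.10) and (A.2) proves Proposition B.1. ∎

## Appendix C. From a Level Set to the Likelihood

We prove Proposition 3.4 by realizing $\mathbb P_w$ as the image of a level set measure. Take

$$g=(I-S)^{-1/2}m,\qquad \widehat F=(I-S)^{1/2}F+S^{1/2}F' .$$

Then $|g|=|r|_{\Gamma+\Delta}$, so that $\alpha=\alpha_n$. Primes and hats denote the tensors of $F'$ and $\widehat F$.

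Under $\mathbb P_g$, we have $\widehat F(0)=m+S^{1/2}F'(0)\sim\mathcal N(m,S)$. The higher tensors of $\widehat F$ have their unconditioned law and are independent of this value. Thus $\widehat F$ has law $\mathbb P_w$.

One more correction to the flux is needed. Put

$$X_k=Pa_k'/n,\qquad\widetilde X_k=PH_ke_1/n .$$

By (A.1),

$$\nabla a'_k=H'_k-F_k'I,\qquad\nabla(H_ke_1)=T^3_k[e_1]-A_{k1}I-a_ke_1^\top .$$

Lemma A.3, with $\beta=1/n$, shows that $X_k$, $\widetilde X_k$ and their gradients have norm $O(n^{-1/2})$. It also gives

$$\operatorname{div}X_k=-F_k'+O(\sqrt\alpha),\qquad\operatorname{div}\widetilde X_k=-A_{k1}+O(\sqrt\alpha).\tag{C.1}$$

Let $c_k=\sqrt{s_k(1-s_k)}/(1+s_k)\le1$. We claim that

$$W_*:=\sum_kc_kW(X_k,\widetilde X_k)=\frac1n\sum_kc_k\big(a_k'a_k^\top-F_k'H_k\big)e_1+O(\alpha).\tag{C.2}$$

There are three errors to bound.

- The $K$ brackets are each $O(1/n)$, so their sum is $O(\alpha)$.
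- The errors in (C.1) form vectors in $\mathbb R^K$ of length $O(\sqrt{K\alpha})$. They are multiplied by the matrices with columns $X_k$ or $\widetilde X_k$, which have norm $O(n^{-1/2})$. The result is $O(\alpha)$.
- We have dropped $P$ from the main term. Given $A$ and $F'(0)$, the vector displayed in (C.2) is centred Gaussian with covariance $O(K/n^2)I$. Its image under $Q$ is therefore $O(K/n)$.

This proves (C.2). With $J$ from Proposition B.1, define

$$\overline J=\mathbb E_g\big[J+W_*\mid\widehat F\big].$$

Since $J+W_*$ is solenoidal, $\overline J$ is orthogonal to $\nabla\phi(\widehat F)$ for every $\phi\in\mathcal S$.

The field $\widehat F$ determines $F'_k(0)=(\widehat F_k(0)-m_k)/\sqrt{s_k}$. Gaussian regression gives

$$\mathbb E_g[H_k\mid\widehat F]=\sqrt{1-s_k}\,\widehat H_k,\qquad \mathbb E_g[a_ka_k^\top\mid\widehat F]=(1-s_k)\,\widehat a_k\widehat a_k^\top+s_kI,$$

$$\mathbb E_g[a'_ka_k^\top\mid\widehat F]=\sqrt{s_k(1-s_k)}\,\big(\widehat a_k\widehat a_k^\top-I\big).$$

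The multiples of $I$ contribute $O(K/n)$ to $\overline J$. The coefficients of $\widehat H_ke_1/n$ and of $\widehat a_k\widehat a_k^\top e_1/n$ are, respectively,

$$\sqrt{1-s_k}\,(g_k-c_kF'_k)=b_k(\widehat F)\qquad\text{and}\qquad-(1-s_k)+c_k\sqrt{s_k(1-s_k)}=-\beta_k .$$

Conditional expectation contracts $L^2$. Hence, up to an error of at most $C\alpha$ in $L^2$,

$$\overline J=e_1+\frac1n\sum_k\big(b_k(\widehat F)\widehat H_k-\beta_k\widehat a_k\widehat a_k^\top\big)e_1 .$$

Finally, $b(\widehat F)\cdot\widehat F=O(n\alpha)$. Comparison with (3.1) proves Proposition 3.4. ∎

## Appendix D. Trapping

We prove Theorem 4.1. Constants may now depend on $d,K,r,\Delta$ and $\Gamma_0$. Put

$$g_0=\Delta^{-1/2}r,\qquad\mathcal O_\delta=\{z:|F(z)-g_0|<\delta\}.$$

We first show that, for small $\delta$, the components of $\mathcal O_\delta$ have diameters with exponential tails.

Call a $(d-1)$-dimensional face of a unit cube of $\mathbb Z^d$ *open* if it meets $\mathcal O_\delta$. Consider $j$ faces at mutual distance at least $\varrho$. By diagonal dominance, we can fix $\varrho$ so that the values of $F$ at one point from each face always have covariance at least $\frac12I$.

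For large $M$, Lemma A.1 shows that the sum over these faces of $\sup\|\nabla F\|$ exceeds $Mj$ with probability at most $e^{-cM^2j}$. If it does not, then $\|\nabla F\|\le2M$ on at least half of the faces. Any such face which is open contains a point of a fixed $\delta/M$-net at which $|F-g_0|<3\delta$. Each net has at most $C(M/\delta)^{d-1}$ points. A union bound and the covariance bound give, for small $\delta$,

$$\mathbb P(\text{all }j\text{ faces are open})\le e^{-cM^2j}+2^j\big(CM^{d-1}\delta^{K-d+1}\big)^{j/2}.\tag{D.1}$$

Since $K\ge d$, the exponential rate in (D.1) can be made as large as we wish, by choosing first $M$ and then $\delta$.

If the component of the origin has diameter at least $Ck$, there is a chain of $k$ distinct open faces which starts next to the origin and whose consecutive members lie on a common cube. There are at most $C^k$ such chains, and each contains at least $ck$ faces at mutual distance at least $\varrho$. The claimed exponential tail follows from (D.1). Fix such a $\delta$.

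Let $\chi$ be smooth, equal to one on $[0,\frac12]$ and to zero on $[\frac34,\infty)$. For a unit vector $\zeta$ and $z\in\mathcal O_\delta$, set

$$\phi(z)=-\chi\big(|F(z)-g_0|/\delta\big)\big(\zeta\cdot z-\inf\{\zeta\cdot z':z'\text{ in the component of }z\}\big),$$

and set $\phi=0$ elsewhere. This field is smooth and stationary. By the tail bound, it has finite $H^1(\mathbb P)$ norm, bounded independently of $\zeta$ and $\gamma$.

On $\mathcal O_{\delta/2}$ we have $\zeta+\nabla\phi=0$. Outside this set $w\le C\gamma^{-K}e^{-c/\gamma^2}$, because the normalizing constant of $w$ is at least $c\gamma^K$ for $\gamma\le1$. Inserting $\phi$ into (1.2) gives

$$\zeta^\top\mathcal D\zeta\le C\gamma^{-K}e^{-c/\gamma^2}\|\mathcal C\| .$$

Reducing $c$ and taking $\gamma$ small proves Theorem 4.1. ∎
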